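# Gaussian equivalence for the two-sample problem under likelihood ratio ordering, with application to inference on the ROC curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** Likelihood ratio ordering is a standard assumption in the analysis of receiver operating characteristic (ROC) curves. Existing theory under this assumption treats one procedure at a time. In this paper, we identify the statistical experiment itself. We construct a randomized rank transformation that turns the disease labels into a Gaussian isotonic regression. Suppose that the likelihood ratio is monotone and bounded away from zero and infinity. Then, with high probability, the output agrees with an exactly Gaussian sample except at a number of entries that does not grow with the sample size. If the slopes of the ROC curves also share a modulus of continuity, however weak, the two experiments are asymptotically equivalent in Le Cam's sense, up to a vanishing fraction of the sample. The baseline distribution is arbitrary, and the continuity condition is necessary. For every Hölder exponent $\alpha\in(0,1]$, both deficiencies have exact order $n^{-\alpha/(4\alpha+2)}$, whereas equivalence over unconstrained Hölder classes requires $\alpha>1/2$. The result fails under stochastic ordering, even if the likelihood ratio decreases on only one interval.

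**Keywords:** Asymptotic equivalence, Isotonic regression, Likelihood ratio ordering, ROC curve, Youden index.

## 1 Introduction

A diagnostic biomarker is usually judged by its ROC curve
$$ROC(s)=1-F_1\big(F_0^{-1}(1-s)\big),$$
where $F_0$ and $F_1$ are its distribution functions among healthy and diseased individuals. Common summaries are the area under the curve, the Youden index $\max_x\{F_0(x)-F_1(x)\}$, and the optimal cutoff point at which this maximum is attained. All of them have to be inferred from two independent samples.

The belief that high values point to disease can be formalized in two ways. Stochastic ordering requires $F_1\le F_0$. Likelihood ratio ordering requires the density ratio $f_1/f_0$ to be nondecreasing. The second condition is stronger, and it says that the ROC curve is concave.

Several estimators use likelihood ratio ordering. Dykstra et al. (1995) introduced the nonparametric maximum likelihood estimator, and Westling et al. (2019) derived its pointwise limit law when the ratio has a positive derivative. Yu et al. (2017) maximized a smoothed likelihood. Hu et al. (2022) modelled $\log(f_1/f_0)$ by Bernstein polynomials. They proved consistency assuming that the probability of disease is a monotone, continuous function of the biomarker, bounded away from 0 and 1. They left distribution theory and confidence sets for future work. This leads to a question that is not tied to any estimator: what inference does such an assumption support?

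The strongest kind of answer is an equivalence with a Gaussian experiment, since that transfers all procedures and all lower bounds for bounded losses. The known theorems need smoothness. Nussbaum (1996), for density estimation, and Grama and Nussbaum (1998), for binary and other regressions, assume a Hölder exponent $\alpha>1/2$. Brown and Zhang (1998) showed that equivalence fails at $\alpha=1/2$. Ray and Schmidt-Hieber (2018) found the exact order $n^{-(2\alpha-1)/(4\alpha+2)}$ of the Le Cam distance for densities with $1/2<\alpha\le1$. Brown et al. (2004) allow Besov conditions, which cover monotone Hölder densities when $\alpha>1/3$. None of these results applies to a function that is merely monotone and continuous.

In this paper, we show that likelihood ratio ordering can replace smoothness entirely. A uniform version of the assumption of Hu et al. (2022) gives Gaussian equivalence, and its continuity part cannot be dropped. Even without continuity, the approximation goes wrong at only a bounded number of individuals. Our construction uses dyadic quantile transformations (Komlós et al., 1975; Carter, 2002; Brown et al., 2004), together with the likelihood coupling and sample splitting of Nussbaum (1996). The new ingredient is to let an isotonic fit choose the blocks on which these transformations act. Monotonicity limits the number of short blocks deterministically, so the error bounds do not involve the sample size.

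Section 2 describes the transformation, states the theorems and gives their consequences for ROC analysis. Section 3 discusses what remains open. The conditions are listed in the Appendix, and the proofs are in the supplementary material.

## 2 Main results

### 2.1 A Gaussianizing transformation

Let $X_1,\dots,X_{n_0}$ and $Y_1,\dots,Y_{n_1}$ be independent samples from $F_0$ and $F_1$. Write $n=n_0+n_1$, $\lambda=n_1/n$, and
$$G=(1-\lambda)F_0+\lambda F_1,\qquad \theta_0(x)=\frac{\lambda f_1(x)}{(1-\lambda)f_0(x)+\lambda f_1(x)}.$$
We denote by $\|P-Q\|$ the total variation distance, and put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\|P-Q\|\le H(P,Q)$, that $H^2$ is subadditive over products, and that Markov kernels do not increase either distance. The positive constants $c$ and $C$ may change from line to line.

We first make the group sizes random. Put $r=\lceil\sqrt n\log n\rceil$ and draw $k_1\sim\mathrm{Bin}(n-r,\lambda)$. Retain the first $k_1$ diseased and the first $n-r-k_1$ healthy individuals. By Hoeffding's inequality, this is possible except with probability $2e^{-c\log^2n}$. Up to this error, the retained individuals form a *cohort*: independent pairs $(T,D)$ with $T\sim G$ and $P(D=1\mid T)=\theta_0(T)$. Once we sort by $T$ and condition on it, the labels are independent with nondecreasing means.

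We therefore begin with a deterministic vector in
$$\Theta_n=\{\theta:\ \kappa\le\theta_1\le\dots\le\theta_n\le1-\kappa\},\qquad\kappa>0.$$
With $h(p)=2\arcsin\sqrt p$, we compare
$$P_\theta=\bigotimes_i\mathrm{Bernoulli}(\theta_i)\quad\text{and}\quad Q_\theta=\bigotimes_iN\big(h(\theta_i),1\big).$$

An ordered index set $I$ generates a binary tree by halving. A node $J$ with $|J|\ge2$ has children $J_-$ and $J_+$, consisting of its first $\lfloor|J|/2\rfloor$ elements and the rest. With $w_J=(|J_-||J_+|/|J|)^{1/2}$, the vectors
$$e_0=\frac{1_I}{\sqrt{|I|}},\qquad e_J=w_J\Big(\frac{1_{J_+}}{|J_+|}-\frac{1_{J_-}}{|J_-|}\Big)$$
form an orthonormal basis of $\mathbb R^I$. We write $v(J)=\theta_{\max J}-\theta_{\min J}$.

**Definition 1** (Block map). *Let $\ell=|I|$ and $S_J=\sum_{i\in J}D_i$. Let $\Psi_J$ be the hypergeometric distribution function of the number of ones in $J_+$ when $S_J$ ones are placed at random in $J$. With independent uniform variables $U_0$ and $U_J$ on $(0,1)$, put*
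$$\zeta_0=\sqrt\ell\,h\Big(\frac{S_I+U_0}{\ell+1}\Big),\qquad \zeta_J=\Phi^{-1}\big\{(1-U_J)\Psi_J(S_{J_+}-1)+U_J\Psi_J(S_{J_+})\big\}.$$
*The block map returns $Z=\zeta_0e_0+\sum_J\zeta_Je_J$.*

The labels can be recovered from $Z$ by descending the tree. We call this inverse $\psi_I$, and extend it arbitrarily to all of $\mathbb R^I$.

**Proposition 1.** *Let $H_I$ be the Hellinger distance between the law of the output under $P_\theta$ and the restriction of $Q_\theta$ to $I$. There are constants $C$ and $C_1$, depending only on $\kappa$, such that*
$$H_I^2\le Ce^{C_1|I|v(I)^2}\Big\{\frac1{|I|}+\sum_{J\subseteq I}v(J)^2\Big\},$$
*where the sum is over the nodes of the tree.*

Thus a block should be long, but $\theta$ should rise by no more than about $|I|^{-1/2}$ across it. We find such blocks from the data.

Let $\mathcal T$ be the set of even indices or the set of odd indices. Suppose that binary pilot variables $W_j$ are given for $j\notin\mathcal T$, and let $\hat W$ be their isotonic least squares fit. For a node $I$ of the tree of $\mathcal T$, list the pilot indices to its right as $i_1^+<i_2^+<\cdots$ and those to its left as $i_1^->i_2^->\cdots$. With $\ell=|I|$, define
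$$\rho(I)=\frac1\ell\sum_{k=A\ell+1}^{(A+1)\ell}\big(\hat W_{i_k^+}-\hat W_{i_k^-}\big),$$
and set $\rho(I)=\infty$ if some of these indices do not exist. Here $A=\lceil8(C_1+1)/c_0^2\rceil$ and $c_0=2\Phi'(\pi)$.

Fix an integer $1\le m\le n/2$, and draw $V$ uniformly from $[1,2]$. Starting from $\mathcal T$, we replace a node by its children whenever
$$|I|\ge2m\quad\text{and}\quad\rho(I)>V|I|^{-1/2}.$$
The terminal nodes, called *blocks*, form a partition $\Pi$ of $\mathcal T$.

The transformation $\mathsf K_m$ makes two passes, with independent randomization.

1. Partition the even indices, using the odd labels as pilot. Apply the block map on each block.
2. Partition the odd indices, using $W_j=1\{Z_j>0\}$ from the first pass as pilot. Apply the block map on each block.

The reverse transformation $\mathsf K_m'$ makes the passes in the opposite order, with $\psi_I$ in place of the block map.

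**Remark 1.** Both transformations depend on the biomarkers only through their ranks. The pilot fit in the first pass is the estimator of Dykstra et al. (1995), computed from half of the data. The random threshold $V$ makes the partition stable under small changes of the pilot, which is needed only for Theorem 1(a).

### 2.2 Asymptotic properties

Our first result holds at every sample size, and its bounds are free of $n$.

**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, such that the following hold for all $n\ge2$ and all $\theta\in\Theta_n$.*

*(a) Let $Z$ be the output of $\mathsf K_1$ under $P_\theta$. For every $k\ge1$, it can be coupled with $Z^*\sim Q_\theta$ so that*
$$P\big(\#\{i:Z_i\ne Z_i^*\}>k\big)\le Ck^{-1/25}.$$

*(b) If $m\le n/2$ and $\theta_j-\theta_i\le m^{-1/2}$ whenever $0\le j-i\le m$, then*
$$\|\mathsf K_mP_\theta-Q_\theta\|+\|\mathsf K_m'Q_\theta-P_\theta\|\le Cm^{-1/4}(\log 2m)^{1/2}.$$

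Part (a) allows jumps, flat pieces and singular components. We have not tried to optimize its exponent.

We now return to the two samples. Let $\mathcal P(\omega)$ be the class of pairs $(F_0,F_1)$ satisfying Conditions A1–A3 in the Appendix. In this class, $\theta_0=\vartheta\circ G$ for a nondecreasing function $\vartheta$ with modulus of continuity $\omega$. Let $\mathcal E_n$ be the two-sample experiment. Let $\mathcal G_k$ be the experiment of observing $k$ independent copies of
$$T\sim G,\qquad Z=h\big(\theta_0(T)\big)+\xi,$$
where $\xi\sim N(0,1)$ is independent of $T$. Both are indexed by $\mathcal P(\omega)$.

The deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum, over Markov kernels applied to $\mathcal E$, of the worst-case total variation error in reproducing $\mathcal F$. Let $m_n$ be the largest integer $m\le n/4$ with $m\,\omega(m/n)^2\le1$, and put
$$\tau_n=m_n^{-1/2},\qquad \eta_n=\sum_{0\le j\le\log_2m_n}\omega(2^{-j}m_n/n)\le\tau_n(1+\log_2m_n).$$

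**Theorem 2.** *There are constants $c,C>0$, depending on $\lambda$, $\kappa$ and $\omega$, such that for all large $n$ each of*
$$\delta(\mathcal E_n,\mathcal G_{n-r})\quad\text{and}\quad\delta(\mathcal G_{n+r},\mathcal E_n)$$
*lies between $c\,\tau_n^{1/2}$ and $C\eta_n^{1/2}$. In particular:*

*(a) the deficiencies tend to zero if and only if $\omega(t)\to0$ as $t\downarrow0$;*

*(b) if $\omega(t)=\min(1,Lt^\alpha)$ with $0<\alpha\le1$, both have exact order $n^{-\alpha/(4\alpha+2)}$.*

One might suspect that bounded variation, rather than the ordering, is responsible for Theorem 2(a). The next result shows otherwise.

**Theorem 3.** *Suppose that $\omega(t)\sqrt{\log(1/t)}\to\infty$ as $t\downarrow0$. In the definition of $\mathcal P(\omega)$, replace the monotonicity of $\vartheta$ by two requirements: $F_1\le F_0$, and $\vartheta$ is nondecreasing except on one interval, where it is nonincreasing. Then both deficiencies in Theorem 2 tend to one.*

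For example, take a modulus that behaves like $\{\log(1/t)\}^{-1/4}$ near zero. The deficiencies tend to zero under likelihood ratio ordering, and to their largest possible value under stochastic ordering.

**Remark 2.** At a cutoff $x$ with $G(x)=u$, the ROC curve has slope $(1-\lambda)\vartheta(u)/[\lambda\{1-\vartheta(u)\}]$. Theorem 2(a) therefore covers every family of concave ROC curves whose slopes are equicontinuous and bounded away from zero and infinity. The $r$ observations serve only to randomize the group sizes. For cohort data, the upper bound holds with $r=0$.

**Remark 3.** Normal and gamma pairs have unbounded likelihood ratios. If each label is flipped with probability $\kappa<1/2$, then $\theta_i$ becomes $\kappa+(1-2\kappa)\theta_i$, and Theorem 1(a) applies to *every* likelihood ratio ordered pair. As $\kappa\downarrow0$, the proportion of Fisher information lost tends to zero, uniformly for $\theta_i$ in compact subsets of $(0,1)$.

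### 2.3 Inference for the ROC curve and its summary statistics

Since $dF_1=\theta_0\,dG/\lambda$ and $dF_0=(1-\theta_0)\,dG/(1-\lambda)$, every ROC summary is a functional of the design distribution and the regression function in $\mathcal G_k$. For instance, the Youden index equals $\int(\theta_0-\lambda)_+\,dG/\{\lambda(1-\lambda)\}$. An optimal cutoff is a point where the regression function crosses $h(\lambda)$.

**Corollary 1.** *(a) For any loss with values in $[0,1]$, the minimax risks over $\mathcal P(\omega)$ satisfy*
$$R(\mathcal G_{n+r})-C\eta_n^{1/2}\le R(\mathcal E_n)\le R(\mathcal G_{n-r})+C\eta_n^{1/2}.$$

*(b) Apply a confidence set designed for $\mathcal G_{n-r}$ to the output of $\mathsf K_{m_n}$. Its coverage probability and the distribution function of its size change by at most $C\eta_n^{1/2}$, uniformly over $\mathcal P(\omega)$.*

*(c) Assume only Conditions A1 and A2. Take the union of such a confidence set over all response vectors that differ from the output of $\mathsf K_1$ in at most $k$ entries. Its coverage probability falls short of the Gaussian one by at most $Ck^{-1/25}+2e^{-c\log^2n}$.*

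Parts (a) and (b) follow from the total variation bounds proved for Theorem 2. Part (c) follows from Theorem 1(a) by conditioning on the biomarkers.

As an illustration, multiscale bands for an isotonic Gaussian mean, such as those of Dümbgen (2003), become bands for $\theta_0$. The points at which such a band contains $\lambda$ form a confidence set for the optimal cutoff.

## 3 Conclusion

Under likelihood ratio ordering with a bounded ratio, the two-sample problem is a Gaussian isotonic regression apart from a bounded number of responses. The exceptions disappear uniformly over $\mathcal P(\omega)$ exactly when $\omega$ is continuous at zero.

Three questions remain. First, for slowly varying moduli, the two bounds in Theorem 2 can differ by a factor $(\log m_n)^{1/2}$. Second, Remark 3 handles unbounded ratios at a small cost in information, and a lossless description of the tails would presumably need a Poisson component. Third, our constants are large, and the transformation is meant as a theoretical tool. Its behaviour in moderate samples has not been studied.

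## Appendix: Regularity Conditions

**A1.** The ratio $\lambda=n_1/n\in(0,1)$ is fixed, and $0<\kappa<\min(\lambda,1-\lambda)$.

**A2.** The distributions $F_0$ and $F_1$ have densities, and $\theta_0=\vartheta\circ G$ holds $G$-almost everywhere for a nondecreasing function $\vartheta:[0,1]\to[\kappa,1-\kappa]$.

**A3.** We have $|\vartheta(u)-\vartheta(u')|\le\omega(|u-u'|)$. Here $\omega:[0,\infty)\to[0,1]$ is a fixed concave nondecreasing function with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$.

We do not assume that $\omega$ is continuous at zero. The choice $\omega=1$ on $(0,\infty)$ makes Condition A3 void.

# Supplementary Material

Throughout, $\sigma(p)=\{p(1-p)\}^{1/2}$, so that $h'=1/\sigma$. We write $\mathrm{KL}(p,q)$ for the Kullback–Leibler divergence between Bernoulli laws.

## S1 Proof of Proposition 1

We use two published results.

* A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).
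* If $\xi_k$ are independent and centred with total variance one, the Wasserstein distance of order 4 between $\sum_k\xi_k$ and $N(0,1)$ is at most $C(\sum_kE|\xi_k|^6)^{1/4}$ (Bobkov, 2018).

Let $S$ be hypergeometric with standard deviation $b$. If $b>0$, its standardized Bernoulli summands satisfy $\sum_kE|\xi_k|^6\le b^{-4}$. Since the quantile coupling with $\zeta\sim N(0,1)$ is optimal, it satisfies
$$E|S-ES-b\zeta|^4\le C.\tag{S1}$$
This is trivial when $b=0$.

Write $\ell=|I|$ and $v=v(I)$. Choose $p$ so that $h(p)$ is the average of $h(\theta_i)$ over $I$, and put $\sigma=\sigma(p)$ and $t_i=h(\theta_i)-h(p)$. Then $\sum_it_i=0$, $|t_i|\le Cv$ and $|\theta_i-p|\le v$.

Let $P_p$ and $Q_p$ be the laws with constant parameter $p$. Expectations and norms in this section are taken under $P_p$. List the nodes so that parents precede their children. Given all earlier variables, $S_{J_+}$ has distribution function $\Psi_J$. Hence the $\zeta_J$ are independent standard normal variables, independent of $\zeta_0$.

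**Step 1.** We show that the law of $\zeta_0$ is within squared Hellinger distance $C/\ell$ of $N(\sqrt\ell\,h(p),1)$. We may assume that $\ell$ is large.

Let $|y|\le\ell^{1/6}$, $x=h^{-1}(h(p)+y/\sqrt\ell)$ and $s=\lfloor(\ell+1)x\rfloor$. The density of $\zeta_0-\sqrt\ell\,h(p)$ at $y$ is $(\ell+1)P(S_I=s)\sigma(x)/\sqrt\ell$. Stirling's formula gives
$$P(S_I=s)=\frac{\exp\{-\ell\,\mathrm{KL}(s/\ell,p)+O(1/\ell)\}}{\sqrt{2\pi\ell}\;\sigma(s/\ell)}.$$
Moreover, $|s/\ell-x|\le1/\ell$ and $\mathrm{KL}(q,p)=\{h(q)-h(p)\}^2/2+O(|q-p|^3)$. The density therefore equals
$$\Phi'(y)\exp\{O((1+|y|^3)/\sqrt\ell)\}.$$
Both laws give mass $O(e^{-c\ell^{1/3}})$ to the remaining values of $y$, and the claim follows.

**Step 2.** We reduce the problem to a comparison of likelihood ratios. Let $\tilde Q$ be the law of $Z$ under $P_p$. Since $D=\psi_I(Z)$, the law of $Z$ under $P_\theta$ is $L\tilde Q$, where $L=(dP_\theta/dP_p)\circ\psi_I$. Also $Q_\theta=L'Q_p$, where $L'=\exp(\langle t,Z\rangle-\|t\|^2/2)$.

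Because $\sum_it_i=0$, the variable $L'$ does not involve $\zeta_0$. Step 1 thus gives $H^2(L'\tilde Q,L'Q_p)\le C/\ell$.

Next, $EL^2=\prod_i\{1+(\theta_i-p)^2/\sigma^2\}$ and $EL'^2=e^{\|t\|^2}$ are both at most $e^{C\ell v^2}$. We have $(\sqrt L-\sqrt{L'})^2\le(\log L-\log L')^2(L+L')$. By the Cauchy–Schwarz inequality,
$$H_I^2\le C/\ell+Ce^{C\ell v^2}\|\log L-\log L'\|_4^2.\tag{S2}$$

**Step 3.** We bound the norm in (S2). We have
$$\log L=\sum_i(\operatorname{logit}\theta_i-\operatorname{logit}p)(D_i-p)-\sum_i\mathrm{KL}(p,\theta_i).$$
Here $\operatorname{logit}\theta_i-\operatorname{logit}p=t_i/\sigma+O(v^2)$ and $\mathrm{KL}(p,\theta_i)=t_i^2/2+O(v^3)$. Hence
$$\|\log L-\log L'-\langle t,D/\sigma-Z\rangle\|_4^2\le C(\ell v^4+\ell^2v^6)\le Ce^{\ell v^2}/\ell.\tag{S3}$$
Expanding in the orthonormal basis gives
$$\langle t,D/\sigma-Z\rangle=\sum_J\frac{\langle t,e_J\rangle}{\sigma w_J}\Delta_J,\qquad \Delta_J=S_{J_+}-\frac{|J_+|}{|J|}S_J-\sigma w_J\zeta_J.$$
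The $\Delta_J$ are martingale differences. The ratio $\langle t,e_J\rangle/w_J$ is a difference of two averages of $t$ within $J$, so its absolute value is at most $Cv(J)$.

With $\hat p=S_J/|J|$, the conditional variance of $S_{J_+}$ is $b^2=w_J^2\hat p(1-\hat p)|J|/(|J|-1)$. Thus
$$|b-\sigma w_J|\le Cw_J(|\hat p-p|+1/|J|),$$
and the right side has bounded fourth moment. Together with (S1), this yields $\|\Delta_J\|_4\le C$. Burkholder's and Minkowski's inequalities now give
$$\|\langle t,D/\sigma-Z\rangle\|_4^2\le C\sum_Jv(J)^2.$$
Combining this with (S2) and (S3) proves the proposition. ∎

## S2 Proof of Theorem 1

The proof has four steps. Step 1 counts the blocks, and Step 2 shows that a node across which $\theta$ rises steeply is rarely a block. Step 3 adds up the errors and proves (b). Step 4 proves (a).

Consider one pass. A node at depth $d$ has size $\lfloor\ell_d\rfloor$ or $\lceil\ell_d\rceil$, where $\ell_d=2^{-d}|\mathcal T|$, and this size is within a factor of two of $\ell_d$. Nodes of equal depth occupy disjoint ranges, so $\sum_Jv(J)\le1$ at each depth.

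**Step 1.** At each depth, at most $C$ nodes have $\rho(I)=\infty$. For every other node, $\rho(I)$ is at most the increase of $\hat W$ from $i^-_{(A+1)|I|}$ to $i^+_{(A+1)|I|}$. At a given depth, these stretches cover any index at most $C$ times. Since $\hat W$ is nondecreasing with values in $[0,1]$, the finite values of $\rho(I)$ at that depth sum to at most $C$.

It follows that at most $C\sqrt{\ell_d}$ nodes are split at depth $d$, and that there are at most $C\sqrt{\ell_d}$ blocks at that depth. Hence, for every pilot and every $M\ge1$,
$$\sum_{I\in\Pi,\ |I|\ge M}\frac1{|I|}\le CM^{-1/2},\qquad\sum_{I\in\Pi,\ |I|<M}|I|\le CM^{3/2}.\tag{S4}$$

**Step 2.** Suppose that the pilot variables are independent with means $q(\theta_j)$, where $q(p)=p$ or $q(p)=\Phi(h(p))$. In both cases $q'\ge c_0$. Put $z_I^2=|I|v(I)^2$ and $z_0=4/c_0$. We claim that
$$P(I\in\Pi)\le2e^{-(C_1+1)z_I^2}\qquad\text{if }|I|\ge2m\text{ and }z_I>z_0.\tag{S5}$$

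Let $\ell=|I|$. If $\rho(I)=\infty$, the node is not a block. Otherwise, the max–min formula for isotonic regression gives, for $k>A\ell$,
$$\hat W_{i_k^+}\ge\min_{j\ge A\ell}\frac1j\sum_{s\le j}W_{i_s^+}.$$
Each of these variables has mean at least $q(\theta_{\max I})$. Let $N_j$ be their centred partial sum. By Hoeffding's lemma, $\exp(-4xN_j-2x^2j)$ is a supermartingale for $x>0$. Its maximal inequality shows that the minimum above is at least $q(\theta_{\max I})-x$, except with probability $e^{-2A\ell x^2}$.

The same argument applies on the left. Taking $x=c_0v(I)/4$, we obtain
$$\rho(I)\ge c_0v(I)/2>2\ell^{-1/2}$$
except with probability $2\exp(-Ac_0^2z_I^2/8)$. This inequality prevents $I$ from being a block, and (S5) follows from the choice of $A$.

**Step 3.** Let $M\ge2m$ and $R_I=1\{I\in\Pi\}e^{C_1z_I^2}$. Fix a node $J$ and put $M_J=\max(|J|,M)$. Every node $I\supseteq J$ with $|I|\ge M$ satisfies $z_I^2\ge M_Jv(J)^2$.

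At most one such node is a block. Hence those with $z_I\le z_0$ contribute at most $e^{C_1z_0^2}$ to $\sum_IR_I$, and they exist only if $M_Jv(J)^2\le z_0^2$. For the others, (S5) gives $ER_I\le2e^{-z_I^2}$, and $z_I^2$ grows by a factor of at least $3/2$ from child to parent. Therefore
$$E\sum_{I\supseteq J,\ |I|\ge M}R_I\le Ce^{-M_Jv(J)^2}.$$

We now sum the bounds of Proposition 1. The terms $1/|I|$ with $z_I\le z_0$ are controlled by (S4). When $z_I>z_0$, we have $1/|I|\le v(I)^2$, so these terms are absorbed into the sum over $J$. Thus
$$E\sum_{I\in\Pi,\ |I|\ge M}H_I^2\le CM^{-1/2}+C\sum_Jv(J)^2e^{-M_Jv(J)^2}.$$
Each term of the last sum is at most $v(J)M_J^{-1/2}$. Summing depth by depth, we find that the nodes with $|J|\ge M$ contribute at most $CM^{-1/2}$, and that every remaining depth contributes at most $M^{-1/2}$. This gives two bounds:
$$E\sum_{I\in\Pi,\ |I|\ge M}H_I^2\le C\min\Big\{M^{-1/2}\log2M,\ \ M^{-1/2}+\sum_{|J|<M}v(J)^2\Big\}.\tag{S6}$$

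Take $M=2m$. The blocks not covered by (S6) satisfy $m\le|I|<2m$. If $v(I)\le32m^{-1/2}$, the exponential factor in Proposition 1 is bounded, and (S4) applies. Otherwise we use $H_I^2\le2$.

Let $B$ be the number of nodes with $m\le|I|<2m$ and $v(I)>32m^{-1/2}$. From here on, counts and sums include the nodes of both trees. We have shown that, in either pass,
$$E\sum_{I\in\Pi}H_I^2\le C\,\mathcal D,\qquad\mathcal D=m^{-1/2}+\sum_{|J|<2m}v(J)^2+B.$$

Use the superscripts $o$ and $e$ for the odd and even coordinates. Given the pilot and $V$, the blocks are independent. The first pass therefore maps $P^o_\theta\otimes P^e_\theta$ to within Hellinger distance $C\mathcal D^{1/2}$ of $P^o_\theta\otimes Q^e_\theta$. The second maps $P^o_\theta\otimes Q^e_\theta$ to within the same distance of $Q^o_\theta\otimes Q^e_\theta$.

Applying $\psi_I$ does not increase the distance on a block, so the reverse passes obey the same bounds. By the triangle inequality, for every $\theta\in\Theta_n$,
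$$\|\mathsf K_mP_\theta-Q_\theta\|+\|\mathsf K_m'Q_\theta-P_\theta\|\le C\mathcal D^{1/2}.\tag{S7}$$
Under the assumption of (b), every node with $|J|<2m$ has $v(J)\le4m^{-1/2}$. Hence $B=0$ and $\mathcal D\le Cm^{-1/2}\log2m$, which proves (b).

**Step 4.** Let $m=1$, and fix an integer $M\ge2$. Condition on $D^o$ and the first threshold. Couple the output on the blocks of size at least $M$, jointly and maximally, with its Gaussian counterpart. Complete the Gaussian vector independently on the other blocks.

This produces $Z^{*e}\sim Q_\theta^e$, independent of $D^o$. By (S4) and (S6), it differs from $Z^e$ in at most $CM^{3/2}$ entries, except with probability $CM^{-1/4}(\log2M)^{1/2}$.

Run the second pass twice, with the same threshold and the same uniform variables on common blocks. The actual run uses the pilot from $Z^e$ and returns $Z^o$. The auxiliary run uses the pilot from $Z^{*e}$ and returns $\tilde Z^o$.

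The auxiliary pilot is independent of $D^o$ and satisfies the assumption of Step 2. We may therefore couple again, conditionally on $Z^{*e}$ and the second threshold. We obtain $Z^{*o}\sim Q_\theta^o$, independent of $Z^{*e}$, which equals $\tilde Z^o$ on the auxiliary blocks of size at least $M^4$, except with probability $CM^{-1}(\log2M)^{1/2}$.

It remains to compare the two partitions. Isotonic regression preserves sums and the coordinatewise order. Comparing two inputs with their coordinatewise maximum and minimum shows that it is an $\ell_1$ contraction (Crandall and Tartar, 1980). When the first coupling succeeds, the two pilot fits thus differ by at most $CM^{3/2}$ in $\ell_1$.

Let $\rho$ and $\rho^*$ be the corresponding statistics. They are infinite at the same nodes. Their absolute differences at the other nodes of depth $d$ sum to at most $CM^{3/2}/\ell_d$. The second threshold is uniform and independent of both pilots. So the conditional probability that the splitting rules disagree at some node of size at least $M^4$ is at most
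$$\sum_{|I|\ge M^4}\sqrt{|I|}\,|\rho(I)-\rho^*(I)|\le CM^{3/2}M^{-2}.$$
If they agree, the two runs have the same blocks of size at least $M^4$, and the same outputs there. By (S4), the other blocks contain at most $CM^6$ indices. Altogether,
$$P\big(\#\{i:Z_i\ne Z_i^*\}>CM^6\big)\le CM^{-1/4}(\log2M)^{1/2}.$$
Taking $M$ of order $k^{1/6}$ proves (a) for large $k$. Small $k$ are covered by increasing $C$. ∎

## S3 Proof of Theorem 2

Concavity gives $\omega(xt)\le x\,\omega(t)$ for $x\ge1$, and $\omega(t)\ge\omega(1)t$ for $t\le1$. Hence $m_n\le Cn^{2/3}$. For large $n$, the maximality of $m_n$ then gives
$$\omega(m/n)\ge\tfrac13m^{-1/2}\qquad\text{for all }m\ge m_n.\tag{S8}$$
In particular, $\eta_n\ge\tau_n/3\ge cn^{-1/3}$.

Step 1 proves the upper bound. Steps 2–5 prove the lower bound by comparing Bayes risks, following Brown and Zhang (1998) and, in the use of nonuniform priors, Ray and Schmidt-Hieber (2018).

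**Step 1.** Section 2.1 converts $\mathcal E_n$ into a cohort of size $n-r$. Conversely, a cohort of size $n+r$ contains at least $n_0$ healthy and $n_1$ diseased individuals, except with probability $2e^{-c\log^2n}$. It therefore suffices to compare a cohort of size $k=n\pm r$ with $\mathcal G_k$.

We condition on the biomarkers and apply (S7) with $m=m_n$. Then $\theta_i=\vartheta(x_i)$, where $x_1<\dots<x_k$ are uniform order statistics. By Jensen's inequality, we need only show that $E\mathcal D\le C\eta_n$.

Let $\mu$ be the Stieltjes measure of $\vartheta$, which has mass at most one. Almost surely, $v(J)=\mu((x_{\min J},x_{\max J}])$. For fixed $u$, let $g_s(u)$ be the sum of the distances from $u$ to the $2s$-th sample point on each side. If a side has fewer points, we use the endpoint of $[0,1]$. Since $k\ge n/2$, the binomial Chernoff bound gives
$$P\{g_s(u)>2ys/n\}\le2e^{-ys/16},\qquad y\ge8.\tag{S9}$$
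In particular, $Eg_s(u)\le Cs/n$.

If $|J|\le s$ and $u\in(x_{\min J},x_{\max J}]$, then $v(J)\le\omega(g_s(u))$. At a depth $d$ with $\ell_d>1$, taking $s=\lceil\ell_d\rceil$ gives
$$E\sum_Jv(J)^2\le\int E\,\omega(g_s(u))\,d\mu(u)\le C\omega(\ell_d/n).$$
The sum over the depths with $1<\ell_d<2m$ is at most $C\eta_n$.

Finally, $\omega(32m/n)\le32m^{-1/2}$. A node counted by $B$ thus has $g_{2m}(u)>32m/n$ throughout its range, and this range has $\mu$-mass at least $m^{-1/2}$. Only a bounded number of depths are involved. By (S9),
$$EB\le C\sqrt m\,e^{-m}\le Cm^{-1/2}.$$
This proves the upper bound.

**Step 2.** Let $\bar{\mathcal E}_\nu$ and $\bar{\mathcal G}_\nu$ consist of a Poisson$(\nu)$ number of pairs $(T,D)$ and $(T,Z)$, respectively. Discarding surplus observations and using the triangle inequality, we obtain
$$\begin{aligned}\delta(\mathcal E_n,\mathcal G_{n-r})&\ge\delta(\bar{\mathcal E}_{n+r},\bar{\mathcal G}_{n-2r})-o(1/n),\\ \delta(\mathcal G_{n+r},\mathcal E_n)&\ge\delta(\bar{\mathcal G}_{n+2r},\bar{\mathcal E}_{n-r})-o(1/n).\end{aligned}\tag{S10}$$
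We work from now on with Poisson experiments whose intensities, not necessarily equal, are $n+O(r)$.

**Step 3.** We construct a submodel with $G$ uniform on $[0,1]$. Any $\vartheta$ with integral $\lambda$ defines the densities $f_1=\vartheta/\lambda$ and $f_0=(1-\vartheta)/(1-\lambda)$.

Fix a continuously differentiable function $\varphi$ that vanishes outside $(0,1)$ and first increases, then decreases, then increases. We choose it with
$$|\varphi'|\le1,\qquad\int\varphi=0,\qquad\int\varphi^3\ne0.$$
Put $g_0(x)=\min\{1,\max(0,x)\}$ and $g_1=g_0+\varphi$. Both are nondecreasing.

Let $m=\max(m_n,m_0)$, where $m_0$ is a large constant to be chosen. Write $\tau=m^{-1/2}$ and $b=m/n$, and define
$$\tilde\omega(t)=\min\{\omega(t),\tau t/(3b)\}.$$
This function is concave and continuous. By (S8), it equals $\tau t/(3b)$ on $[0,b]$. For large $n$, it satisfies $\tilde\omega(1/2)\ge c$, with $c$ independent of $m_0$.

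Let $K=\lfloor\tilde\omega(1/2)/\tau\rfloor$, which is of order $1/\tau$. Choose $u_k\le1/2$ with $\tilde\omega(u_k)=k\tau$ for $k=1,\dots,K$. Subadditivity gives $u_{k+1}-u_k>b$, so the cells $[u_k,u_k+b]$ are disjoint. For $\gamma\in\{0,1\}^K$, put
$$\vartheta_\gamma(u)=p_0+a\tau\sum_{k=1}^Kg_{\gamma_k}\Big(\frac{u-u_k}b\Big).$$
Here $a=\min\{1/6,\min(\lambda,1-\lambda)-\kappa\}$, and $p_0$ is chosen so that the integral is $\lambda$. It does not depend on $\gamma$.

The values of $\vartheta_\gamma$ are within $a$ of $\lambda$. Over an interval of length $t\le b$, its increase is at most $2a\tau t/b=6a\tilde\omega(t)$. If an interval of length $t>b$ meets cells $k\le k'$, then $(k'-k)\tau\le\tilde\omega(2t)\le2\tilde\omega(t)$. The increase is then at most $a\{2\tilde\omega(t)+\tau\}\le5a\tilde\omega(t)$. Thus the submodel lies in $\mathcal P(\omega)$.

The values $p_k=\vartheta_\gamma(u_k)$ are equally spaced over a range whose length is bounded below. At least half of them therefore satisfy $|p_k-1/2|\ge c$. We retain these $K'\ge K/2$ indices, and set $\gamma_k=0$ for the others.

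**Step 4.** Fix a retained cell, and let $R_0$ and $R_1$ be the laws of its data when $\gamma_k=0$ and $\gamma_k=1$. For real $t$, the Poisson structure gives
$$\mathcal H(t):=\int dR_1^{1/2+it}dR_0^{1/2-it}=\exp\Big\{-\nu b\int_0^1\Gamma(t,x)\,dx\Big\},$$
where $1-\Gamma(t,x)$ is the same transform for one response at $u_k+bx$. The two values of $\vartheta$ there can be written as $\bar p\pm e/2$, with $e=a\tau\varphi(x)$ and $\bar p=p_k+O(\tau)$.

For $|w|\le1/2$, Taylor's theorem gives
$$(1+w)^{1/2+it}(1-w)^{1/2-it}=1+2itw-(1+4t^2)\Big(\frac{w^2}2+\frac{itw^3}3\Big)+O\big((1+t^4)w^4\big).$$
We apply this to the two outcomes of a binary response, with $w=e/(2\bar p)$ and $w=-e/\{2(1-\bar p)\}$. This yields
$$\Gamma_B=(1+4t^2)\Big\{\frac{e^2}{8\sigma(\bar p)^2}+\frac{it(1-2\bar p)e^3}{24\sigma(\bar p)^4}\Big\}+O\big((1+t^4)\tau^4\big).$$
For a Gaussian response, the means differ by $d=e/\sigma(\bar p)+O(\tau^3)$, and $1-\Gamma_G=\exp\{-(1+4t^2)d^2/8\}$. Hence $\Gamma_G$ has the same expansion without the imaginary term.

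Put $\varepsilon=\tau^2+r/n$ and
$$\beta_2=\frac{a^2}8\int_0^1\frac{\varphi^2}{\sigma(\bar p)^2},\qquad\beta_3=\frac{a^3(1-2p_k)}{24\sigma(p_k)^4}\int_0^1\varphi^3.$$
Both $\beta_2$ and $|\beta_3|$ are bounded away from zero and infinity. We have $\nu b=\tau^{-2}\{1+O(r/n)\}$, and $z\mapsto e^{-z}$ is 1-Lipschitz on the right half-plane. Therefore
$$\mathcal H_B(t)-\mathcal H_G(t)=-it\beta_3\tau(1+4t^2)e^{-(1+4t^2)\beta_2}+O\big(\varepsilon(1+t^6)\big).\tag{S11}$$

With prior odds $e^y$ on $\gamma_k=1$, the Bayes error for $\gamma_k$ is $\mathcal B(y)/\{2\cosh(y/2)\}$, where
$$\mathcal B(y)=\int\min(e^{y/2}dR_1,e^{-y/2}dR_0)=\frac1{2\pi}\int\frac{e^{ity}\mathcal H(t)}{1/4+t^2}\,dt.$$
The second equality is Fourier inversion of $e^{-|x|/2}$.

Let $\chi$ be a fixed smooth probability density supported in $[1,2]$ or in $[-2,-1]$. Its Fourier transform decays faster than any power, so (S11) gives
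$$\int\chi(\mathcal B_B-\mathcal B_G)=\frac{\beta_3\tau e^{-\beta_2}}{2\beta_2}\int\chi(y)\,y\,\phi(y)\,dy+O(\varepsilon),$$
where $\phi$ is the $N(0,8\beta_2)$ density.

The main term has absolute value at least $c\tau$, and its sign is opposite for the two supports. The ratio $\varepsilon/\tau$ is as small as we wish once $m_0$, and then $n$, are large. Hence there is a prior for which the binary Bayes error exceeds the Gaussian one by $c\tau$. There is another for which the reverse holds.

**Step 5.** Give the retained $\gamma_k$ independent priors as in Step 4, all favouring the same experiment. Denote the Bayes errors in that experiment by $q_k$. In the other experiment they are at least $q_k+c\tau$, and we may assume that $cK'\tau\le1$.

Consider estimating $\gamma$ with loss $f(\text{number of wrong coordinates})$, where
$$f(x)=g_0\Big(\frac12+\frac{x-\sum_kq_k}{8\sqrt{K'}}\Big).$$
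The posterior is a product and $f$ is nondecreasing, so the coordinatewise Bayes rule is optimal. Its errors are independent Bernoulli variables.

Raise their means from $q_k$ to $q_k+c\tau$, one at a time. At each stage, the sum $S$ of the other errors has mean within 2 of $\sum_kq_k$ and variance at most $K'/4$. Chebyshev's inequality gives
$$E\{f(S+1)-f(S)\}\ge1/(16\sqrt{K'}).$$
The two Bayes risks therefore differ by at least $c\tau\sqrt{K'}/16$, which is of order $\tau^{1/2}$. This difference is a lower bound for the deficiency of the disfavoured experiment. Since either experiment can be favoured, and $\tau\ge\tau_n/\sqrt{m_0}$, the lower bound follows from (S10).

For (a), note that $m_n\to\infty$ if $\omega(0+)=0$, and that $m_n$ is bounded otherwise. For (b), $m_n$ has order $n^{2\alpha/(2\alpha+1)}$, and the sum defining $\eta_n$ is geometric. ∎

## S4 Proof of Theorem 3

By (S10), it suffices to treat the Poisson experiments. We again take $G$ uniform, and we use the threshold argument familiar from channel coding.

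Let $\vartheta_*(u)=p+a(u-1/2)_+$ with $p=\lambda-a/8$. We choose $a\in(0,\omega(1)/2]$ so that $p\ne1/2$ and the range of $\vartheta_*$ lies in $(\kappa,1-\kappa)$. Put
$$\tau=\min\{\omega(1/n)/4,(\log n)^{-1/4}\},\qquad N=\lfloor\sqrt n\rfloor.$$
Then $\tau\to0$ and $\tau\sqrt{\log n}\to\infty$. With $\varphi$ as in Section S3, define
$$\vartheta_j(u)=\vartheta_*(u)+\tau\varphi(u/b-j+1),\qquad j=1,\dots,N.$$
The width $b$ is chosen below, with $nb$ of order $\tau^{-2}\log n$.

For large $n$, we have $b\ge1/n$, and the perturbations lie in disjoint cells within $[0,1/2]$. Over a distance $t$, a perturbation changes by at most
$$\tau\min(t/b,2)\le2\tau\omega(t)/\omega(b)\le\omega(t)/2.$$
So $\vartheta_j$ has modulus $\omega$. It also has integral $\lambda$ and a single interval of decrease. Finally, $\vartheta_j-\lambda$ changes sign once, from negative to positive, so $F_1\le F_0$.

Let $\Lambda_j$ be the log-likelihood ratio of $\vartheta_j$ against $\vartheta_*$. It depends only on the data in cell $j$. Under $\vartheta_j$, its variance is $O(\log n)$. Its mean is $\nu b$ times the average divergence of one response over the cell.

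With $e=\tau\varphi(x)$ and $\sigma=\sigma(p)$, the divergences in the two models are
$$\begin{aligned}\mathrm{KL}(p+e,p)&=\frac{e^2}{2\sigma^2}-\frac{(1-2p)e^3}{6\sigma^4}+O(e^4),\\ \frac{\{h(p+e)-h(p)\}^2}2&=\frac{e^2}{2\sigma^2}-\frac{(1-2p)e^3}{4\sigma^4}+O(e^4).\end{aligned}$$
Choose $b$ so that, at $\nu=n$, the two means have midpoint $\log N$. Their difference is then of order $\tau\log n$, which is much larger than $\sqrt{\log n}$. Changing $\nu$ by $O(r)$ alters them by only $o(1)$. Let $x_n$ be a quarter of their absolute difference.

In the experiment with the larger mean, Chebyshev's inequality shows that $\Lambda_j>\log N+x_n$ with probability tending to one under $\vartheta_j$. By Markov's inequality, the probability that some other $\Lambda_{j'}$ exceeds this threshold is at most $e^{-x_n}$. Hence $j$ can be identified with error probability tending to zero.

In the other experiment, a change of measure to $\vartheta_*$ shows that every estimator $\hat\jmath$ satisfies
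$$\frac1N\sum_jP_j(\hat\jmath=j)\le P_1(\Lambda_1>\log N-x_n)+e^{-x_n}\to0.$$
The deficiency of this experiment with respect to the first therefore tends to one. Replacing $\varphi(x)$ by $-\varphi(1-x)$ keeps its required shape and changes the sign of $\int\varphi^3$, which exchanges the roles of the two experiments. ∎
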